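# Tight Deterministic Distributed Listing of Threshold Graphs and Induced Near-Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** Up to polylogarithmic factors, cliques can be listed as quickly in the CONGEST model as with all-to-all communication. We determine all fixed connected patterns with this property, for ordinary copies and for induced copies.

For every fixed connected threshold graph $H$, we list all copies of $H$ deterministically in $\tilde O(n^{1-1/\tau^*(H)})$ rounds, where $\tau^*$ is the fractional vertex cover number. For every fixed connected graph obtained from $K_p$ by deleting the edges of a star or a triangle, we list all induced copies deterministically in $\tilde O(n^{1-2/p})$ rounds. Both bounds are optimal up to polylogarithmic factors, even for randomized algorithms, and all other connected patterns need $\Omega(n/\log n)$ rounds. For induced diamonds, our $\tilde O(\sqrt n)$ bound improves on the randomized $\tilde O(n^{5/6})$ bound of Le Gall and Miyamoto and matches their lower bound.

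## 1 Introduction

In distributed subgraph listing, each copy of a fixed pattern $H$ in an $n$-vertex network $G$ must be output by some vertex. We work in the CONGEST model, where every edge carries $O(\log n)$ bits per round.

For cliques the problem is well understood. Randomized algorithms list $K_p$ in $\tilde O(n^{1-2/p})$ rounds [CPSZ21, CCGL21]. Censor-Hillel, Leitersdorf, and Vulakh [CLV22] derandomized them, up to a factor $n^{o(1)}$, by building *partition trees* inside expander clusters. Faster routing then reduced that factor to a polylogarithm [CHS24]. The resulting bound is near-optimal even in the Congested Clique, where all pairs of vertices communicate.

Partition trees are not specific to cliques. In [CLV22] they are defined for every $H$, and a vertex that learns all edges in a leaf of the tree also learns the non-edges. Yet they are applied only to $K_p$. This leads to our question.

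> For which patterns, ordinary or induced, can partition trees in clusters attain the round complexity of the Congested Clique?

A *threshold graph* is built from one vertex by repeatedly adding an isolated vertex or a vertex adjacent to all earlier ones. The *fractional vertex cover number* $\tau^*(H)$ is the minimum of $\sum_r\theta_r$ over weights $\theta_r\ge0$ with $\theta_r+\theta_s\ge1$ on every edge $rs$.

**Theorem 1.** *Let $H$ be a fixed connected graph on $p\ge3$ vertices.*

1. *If $H$ is a threshold graph, a deterministic CONGEST algorithm lists all copies of $H$ in $\tilde O(n^{1-1/\tau^*(H)})$ rounds.*
2. *If the non-edges of $H$ form a (possibly empty) star or a triangle, a deterministic CONGEST algorithm lists all induced copies of $H$ in $\tilde O(n^{1-2/p})$ rounds.*

**Theorem 2.** *Let $H$ be a fixed connected graph on $p\ge 3$ vertices. Put $\tau=\tau^*(H)$ for ordinary listing and $\tau=p/2$ for induced listing. If $\tau>1$, any algorithm that succeeds with probability $2/3$ needs $\Omega(n^{1-1/\tau}/\log n)$ rounds, even in the Congested Clique. If the problem is not covered by Theorem 1, it needs $\Omega(n/\log n)$ rounds in CONGEST.*

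In the Congested Clique, $O(n^{1-1/\tau})$ rounds always suffice (Section 7), so these theorems answer the question for all connected patterns.

Since $\tau^*(K_p)=p/2$, each part of Theorem 1 contains the clique bound. The paw (a triangle with a pendant edge), the diamond ($K_4$ minus an edge), and every book with at least two pages have complexity $\tilde\Theta(\sqrt n)$. So do the induced paw, diamond, and claw. A clique $K_s$ joined to $t\ge s\ge2$ independent vertices has complexity $\tilde\Theta(n^{1-1/s})$ for every fixed $t$.

Our contribution is Theorem 1. Theorem 2 adapts known arguments.

### 1.1 Background and Challenges

Clique algorithms decompose the graph into clusters of high conductance. Each cluster collects the outside edges it needs, lists the cliques through most of its own edges, and deletes those edges. Collection follows Eden et al. [EFF+19]. An outside vertex with many neighbors in the cluster ships its adjacency list there. Edges among the other outside vertices are obtained by a common neighbor in the cluster. Vertices with too many such edges to obtain are deferred [CCGL21].

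This scheme uses three properties that other patterns lack.

**Every relevant edge is next to the cluster.** Suppose a cluster contains the edge of a paw opposite its center $c$. The pendant edge need not have a common neighbor in the cluster, and $c$ may have too few neighbors there to ship its list.

**Low-degree vertices can be discarded.** A low-degree vertex finds all its cliques by itself, but it cannot find the paws in which it is the leaf. Such vertices must stay. They contribute data even after the clusters have become too small for the load balancing of [CLV22].

**Deletion creates no copies.** Deleting an edge of $K_4$ creates an induced diamond. The induced diamond algorithm of [LM21] avoids this recursion and builds on the slower algorithm of [EFF+19].

### 1.2 Our Approach

**Keeping blocked edges.** A cluster keeps an edge if its endpoints have a common neighbor that failed to ship. For the patterns of Theorem 1, every copy through any other edge can be collected. The number of kept edges is governed by the second moment of the degrees, which is small enough when $\tau\ge3$. When $\tau=5/2$, we first reduce this moment by running the same procedure around vertices of very high degree. When $\tau=2$, the vertices that failed to ship do some of the listing in clusters of their own.

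**Rebalancing the tree.** We choose the branching factors of a partition tree from a fractional vertex cover, as in parallel join algorithms [AU10, BKS17]. Each copy that survives exhaustive search has three vertices of high degree. This lets us reduce the branching at two disjoint pairs of pattern vertices, which compensates for small clusters.

**Histories.** Each edge carries a short record of earlier steps. From it, a vertex recognizes every copy that may have been created by a deletion.

**Roadmap.** Section 2 gives background. Section 3 constructs the trees, and Section 4 treats deletions. Sections 5 and 6 prove Theorem 1, and Section 7 proves Theorem 2.

### 1.3 Further Related Work

**Cliques.** Dolev, Lenzen, and Peled [DLP12] list every $p$-vertex pattern in $\tilde O(n^{1-2/p})$ Congested Clique rounds. Matching lower bounds for cliques appear in [IL17, PRS18, FGKO18]. Partition trees were introduced in [CFG+20], and the split trees of [CLV22] allow two different branching factors.

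**Other patterns.** Listing $C_4$ takes $\tilde\Theta(n)$ CONGEST rounds [EFF+19], and some patterns need nearly quadratic time [FGKO18]. Lower bounds for induced patterns appear in [KN21, LM21]. The closest earlier result is that induced diamond listing lies between $\Omega(\sqrt n/\log n)$ and $\tilde O(n^{5/6})$ rounds [LM21]. See [C22] for a survey.

## 2 Preliminaries

**Notations.** Vertices know $n$, and local computation is free. Hidden constants and logarithmic factors may depend on $H$, and we assume that $n$ is large.

We treat both problems together. Put $\Gamma=H$ for ordinary listing, and let $\Gamma$ be the complete graph on $V(H)$ for induced listing. The vertices of $H$ are *roles*, and the edges of $\Gamma$ are *tests*. A *copy* in $G$ is an injection $\psi:V(H)\to V(G)$ such that, for every test $rs$, the pair $\psi(r)\psi(s)$ is an edge exactly when $rs\in E(H)$. Throughout,
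$$\tau=\tau^*(\Gamma),\qquad T=n^{1-1/\tau},\qquad f=n/T,$$
and $\theta$ is an optimal fractional vertex cover of $\Gamma$. Recall that $2\tau$ is an integer.

**Definition 3.** The problem is *nested* if, for any two disjoint tests, some endpoint of one is adjacent in $H$ to both endpoints of the other.

Nestedness fails exactly when there are disjoint tests $ab,rs$ with $as,br\notin E(H)$. For $\Gamma=H$ this is an alternating 4-cycle, whose absence characterizes threshold graphs [CH77]. For complete $\Gamma$ it is a pair of disjoint non-edges, and a graph without two disjoint edges is a star or a triangle, apart from isolated vertices.

So the nested problems are those of Theorem 1. In both cases the connected graph $H$ has a role adjacent to all others. We fix one and call it $z$.

**Clusters.** A *cluster* $C=(V_C,E_C)$ is a subgraph of conductance $1/\operatorname{polylog} n$. We use two deterministic tools.

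**Theorem 4** ([CS20], with parameters as in [CHS24, Corollary 1.4]). *In $\tilde O(n^{0.1})$ rounds, all but a $1/100$ fraction of a given edge set can be partitioned into vertex-disjoint clusters.*

**Theorem 5** ([CHS24, Theorem 1.1]). *After $\tilde O(n^{0.1})$ rounds of preprocessing, a cluster can deliver in $\tilde O(L)$ rounds any set of messages in which each $v$ is the source and destination of at most $L\deg_C(v)$ messages.*

Sorting reduces to routing with polylogarithmic overhead [CHS24, Appendix F], and prefix sums can be computed on a BFS tree. These give the usual operations of removing duplicates, counting by key, and replicating records. Each takes $\tilde O(T)$ rounds if every $v$ starts with $\tilde O(T\deg_C(v))$ records and the output has $\tilde O(T|E_C|)$ records.

In a decomposition of an edge set $E'$, a vertex is *inner* if at least half of its edges in $E'$ lie in its cluster. Any other vertex has more leftover edges than cluster edges. Hence all but $0.03|E'|$ edges are cluster edges with two inner endpoints.

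**Exhaustive search.** Our algorithms maintain a spanning subgraph $G'$, initially $G$. Degrees and neighborhoods without a subscript refer to $G'$. A vertex is *high* if its degree exceeds $T$, and *low* otherwise.

A vertex can learn the edges among any $k$ of its neighbors in $O(k)$ rounds, by sending them the list and receiving their replies. In *exhaustive search*, every low vertex does this for its whole neighborhood.

A *candidate* is an injection that maps all edges of $H$ to edges of $G'$. It is *hard* if it maps $z$ and both endpoints of some test avoiding $z$ to high vertices. These three roles form a triangle in $\Gamma$, which we call a *high triangle*. If a copy $\psi$ in $G'$ is not hard, then $\psi(z)$ knows the outcome of all its tests after exhaustive search.

## 3 Partition Trees with Unequal Branching

We say that $C$ has *$K$ workers of rate $\beta$* if $\Omega(K)$ workers are placed on its vertices, with $\tilde O(\deg_C(v)/\beta)$ on each $v$. This can be arranged whenever the vertices of $C$-degree $\Omega(\beta)$ have total $C$-degree $\Omega(K\beta)$.

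The next lemma is the construction of [CFG+20, CLV22] with one branching factor, or *share*, for each role.

**Lemma 6.** *Let $C$ have $K$ workers of rate $\beta$. Suppose it holds a vertex set $V_r$ for each role and a set $D_{rs}\subseteq V_r\times V_s$ for each test, with $\tilde O(T\deg_C(v))$ records at each $v$. Suppose that shares $\sigma_r\ge1$ satisfy*
$$\prod_r\sigma_r=O(K),\qquad |D_{rs}|=O(\beta T\sigma_r\sigma_s),\qquad |V_r|=O(\beta T\sigma_r).$$
*Then, in $\tilde O(T)$ rounds, $C$ can partition $\prod_rV_r$ into boxes $\prod_rJ_r$ so that, for each box, some vertex knows the box and all the sets $D_{rs}\cap(J_r\times J_s)$.*

*Proof.* Order the roles and split one coordinate per level. Consider a box in which the roles before $r$ have been split. Give $x\in V_r$ the weight $1$. For each test $rs$, give it a further weight equal to the number of pairs of $D_{rs}$ at $x$ inside the box.

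For each of these weights, cut $V_r$ wherever the prefix sum crosses a multiple of a $1/\sigma_r$ fraction of the total. This gives $O(\sigma_r)$ intervals. In each weight, an interval has at most that fraction of the total plus the weight of one vertex.

For a test $rs$ with $r<s$, it follows that $|J_r|\le |V_r|/\sigma_r+1$ and $|D_{rs}\cap(J_r\times V_s)|\le |D_{rs}|/\sigma_r+|V_s|$. Therefore
$$|D_{rs}\cap(J_r\times J_s)|\le\frac{|D_{rs}|}{\sigma_r\sigma_s}+\frac{|V_s|}{\sigma_s}+\frac{|V_r|}{\sigma_r}+1=O(\beta T).$$

By the same bounds, each of the $O(\prod_{s\le r}\sigma_s)$ boxes at level $r$ has $O(\beta T\prod_{s>r}\sigma_s)$ records. Every level thus has $O(K\beta T)=\tilde O(T|E_C|)$ records, and is obtained from the previous one by sorting, prefix sums, and replication. Finally, route $O(1)$ leaves to each worker. ∎

We apply the lemma as follows. A cluster collects edges of $G'$. We specify a class of candidates that can be recognized from information attached to their edges. We then prove that these candidates are *covered*: every test that is mapped to an edge of $G'$ is mapped to a collected edge. If $D_{rs}$ consists of the collected edges between $V_r$ and $V_s$, the owner of a box can decide which candidates of the class in its box are copies in $G'$.

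## 4 Deleting Edges Safely

Our algorithms consist of polylogarithmically many *steps*. A step gives each vertex an $O(\log n)$-bit label. The labels of two vertices determine whether they form an *eligible* pair, and eligible pairs need not be edges. The step also *marks* some ordered pairs $(c,u)$ of adjacent vertices.

A vertex $c$ *blocks* a pair $uv$ if it is adjacent to both and $(c,u)$ or $(c,v)$ is marked. At its end, the step deletes every edge that is eligible and blocked by no vertex.

The step *settles* a candidate $\psi$ at a test $ab$ if $\psi(a)\psi(b)$ is eligible and is not blocked by the image of any common $H$-neighbor of $a$ and $b$.

Edges are always sent together with their marks and their endpoints' labels from all steps so far, at a polylogarithmic cost. So a vertex that finds a copy can tell which steps settle it. **It outputs the copy only if no earlier step settles it.**

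**Lemma 7.** *Suppose every step finds all copies in the current $G'$ that it settles, and a last stage finds all copies in the final $G'$. Then the output consists of exactly the copies in $G$. This remains true if a step also deletes all edges at a vertex after finding all copies through it.*

*Proof.* Let $\psi$ be a copy in $G$. Consider the first step that settles it or isolates one of its vertices in this way, or the last stage if there is none. Before then $\psi$ loses no edge, since deleting an eligible unblocked edge of $\psi$ settles it. So $\psi$ is still a copy, and it is found and output.

Conversely, let $\psi$ be a copy in the current $G'$ but not in $G$. Then some test is mapped to a deleted edge. As $H$ is connected, neither endpoint is isolated. So the edge was eligible and unblocked in the step that deleted it. That step settles $\psi$, and $\psi$ is not output. ∎

## 5 Listing Three-Vertex Patterns in $\tilde O(n^{1/3})$ Rounds

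If $\tau=1$, then $\Gamma=H$ is a star and the centers list all copies without communication. If $\tau=3/2$, then $\Gamma$ is a triangle. This is the case of triangles and of induced two-edge paths.

**Lemma 8.** *Theorem 1 holds when $\tau=3/2$.*

*Proof.* Each step begins with exhaustive search, which finds all copies that have a low vertex. It then decomposes $G'$. In a cluster $C$, let $X$ be the set of inner high vertices and let $k=|X|$. If $k\ge T/20$, all pairs in $X$ are eligible. Nothing is marked.

Suppose $k\ge T/20$. The edges at $X$ cover every candidate with two roles $a,b$ in $X$. Let $\beta\ge T/2$ be the average $C$-degree in $X$. There are $O(k\beta)$ edges at $X$, and $C$ has $k$ workers of rate $\beta$. Give $a$ and $b$ the share $\sigma=\max\{1,\sqrt{k/T}\}\le T$, and give the third role the share $T$. Since $\sigma^2T=\Theta(k)$, $k\le \sigma T^2$, and $n=T^3$, Lemma 6 applies and finds the settled copies.

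Delete the eligible edges and all edges at low vertices. If $k<T/20$, then $X$ spans at most $kT/40\le|E_C|/10$ edges. So at most a $0.13$ fraction of the edges survives. After $O(\log n)$ steps none remain, and Lemma 7 applies. ∎

## 6 Listing Nested Patterns in $\tilde O(n^{1-1/\tau})$ Rounds

From now on $\tau\ge2$, so $T^2\ge n$. Let $R=\Lambda T$ be a power of two with $\Lambda=\Theta(\log^2n)$. Write $E_d$ for the set of edges of $G'$ with an endpoint of degree greater than $d$. Deletions can only shrink $E_d$.

The algorithm maintains a bound $|E_T|\le M$ with $T^2\le M\le n^2$. Set
$$\mu=M/n,\qquad \beta=\max\{\mu,T\},\qquad d_0=\beta T^2/n .$$
Then $\mu\ge T/f$ and $d_0\ge T$, and $G'$ has at most $2n\beta$ edges. We use two kinds of steps, each with parameters $d,M'$ such that $|E_d|\le M'$.

* A *main step* has $d=T$ and $M'=M$. If $\tau>2$, it requires
$$\sum_{x\text{ high}}\deg(x)^2=O(Md_0\log n).\tag{1}$$
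* A *trimming step* has $\tau=5/2$, $d=Ad_0<n$ for some $A\ge1$, and $M/A\le M'\le M$. With $g=n^{1/5}$, we then have
$$T=g^3,\qquad \mu\ge g,\qquad d_0\ge g^4,\qquad A\le g.\tag{2}$$

**Lemma 9.** *Each kind of step can be performed in $\tilde O(T)$ rounds so that it finds all copies it settles and leaves $|E_d|\le M'/2$.*

*Proof of Theorem 1.* By Section 5 we may assume $\tau\ge2$. Go through $M=n^2,n^2/2,\dots$ while $M\ge T^2$, and perform one main step for each value. If $\tau\ge3$, then $d_0\ge T^3/n\ge n$, so (1) holds.

If $\tau=5/2$, precede each main step by trimming. For every power of two $A$ with $Ad_0<n$, use $\log_2A$ trimming steps to reach $|E_{Ad_0}|\le M/A$. Now the high vertices of degree at most $d_0$ contribute at most $2Md_0$ to the sum in (1). Those of degree in $(Ad_0,2Ad_0]$ contribute at most $4Md_0$. So (1) holds.

At the end $|E_T|<T^2$, so there are fewer than $2T$ high vertices. Every low vertex sends its list to its neighbors, and every high vertex sends them its list of high neighbors. Then $\psi(z)$ finds each remaining copy $\psi$. There are $O(\log^3n)$ steps on a schedule known in advance, and Lemma 7 gives correctness. ∎

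The rest of this section proves Lemma 9. A step begins with exhaustive search, so only hard copies remain to be found.

### 6.1 Selecting the Clusters

Call a vertex *heavy* if its degree exceeds $d$. In a main step, heavy and high mean the same. Decompose $E_d$ and put $\mu'=M'/n$. For a cluster $C$, write $S=V_C$ and $m=|E_C|$.

The cluster is *active* if at least $(m+\mu'|S|)/10$ of its edges have two inner endpoints. The inactive clusters have at most $M'/5$ such edges in total. From now on, $C$ is active.

Every edge of $C$ has a heavy endpoint. So the inner heavy vertices have total $C$-degree at least $m/10$, and each has $C$-degree above $d/2$. In particular, $|S|>d/2$. Also $\mu'|S|/10\le m\le|S|^2/2$. These facts give
$$|S|=\Omega(\beta)\text{ and }m=\Omega(\mu\beta)\ \text{ in a main step},\qquad m=\Omega(\mu d_0)\ \text{ in a trimming step}.\tag{3}$$
In both kinds of step,
$$M/R=o(m)\qquad\text{and}\qquad |S|M/R^2=o(m).\tag{4}$$
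The first bound holds since $M/R\le\mu T/\Lambda$. The second holds since $\mu n/T^2\le\mu'$, which for a trimming step follows from $A\le g$.

Call a main step with $\tau<3$ *exceptional*. In every other step,
$$m=\Omega(n).\tag{5}$$
Indeed, $\mu T\ge T^3/n\ge n$ when $\tau\ge3$, and $\mu d_0\ge g^5$ by (2).

### 6.2 Collecting Edges

Let $U$ be the set of inner vertices $u$ of $C$ with $\deg(u)\le R\deg_C(u)$. The other inner vertices are high, so their total $C$-degree is at most $2M/R$. We allocate the bandwidth of $U$ by the standard doubling procedure for fractional matchings.

**Lemma 10.** *Let $W$ be a vertex set. In $\tilde O(T)$ rounds, for all clusters at once, some vertices of $W$ can ship their lists to $U$ and some vertices of $U$ can be declared* full*, so that:*

1. *each $u\in U$ receives at most $2R\deg_C(u)$ edges;*
2. *a vertex $x\in W$ that does not ship has fewer than $\deg(x)/R$ non-full neighbors in $U$;*
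3. *the full vertices have total $C$-degree at most $2\sum_{x\in W}\deg(x)/R$;*
4. *if $W$ consists of low vertices, no heavy vertex is full.*

*Proof.* Give each edge from $x\in W$ to $u\in U$ a quota of $1$. Call $x$ satisfied if its quotas into $U$ sum to at least $\deg(x)$. Call $u$ full if its quotas sum to more than $R\deg_C(u)$. Repeat $\log_2R$ times: double the quota of every edge from an unsatisfied vertex to a non-full one. The satisfied vertices then ship within their quotas. A directed edge serves only the cluster of its head, and its quota is at most $R$.

The sum at $u$ never exceeds $2R\deg_C(u)$, and the sum at $x$ never exceeds $2\deg(x)$. This gives items 1 and 3. An edge whose endpoints finish unsatisfied and non-full has quota $R$, which gives item 2. For item 4, a heavy $u\in U$ has at most $2\deg_C(u)$ edges, each with quota at most $2T$. ∎

Apply the lemma once to the high vertices and once to the low vertices. We call the resulting full vertices *high-full* and *low-full*. By item 2, a low vertex ships if it has a neighbor in $U$ that is not low-full.

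A high vertex that does not ship is *silent* for $C$. A vertex $u\in U$ that is not high-full is *bad* if it has more than $\min\{R,\deg_C(u)\}$ silent neighbors.

Obtain $X$ from $U$ by removing the high-full and the bad vertices. Unless the step is exceptional, remove the low-full vertices too. Then
$$\text{every silent vertex }x\text{ has fewer than }\deg(x)/R\le T\text{ neighbors in }X.\tag{6}$$

**Lemma 11.** *Only $o(m)$ edges of $C$ have an inner endpoint outside $X$.*

*Proof.* The inner vertices outside $U$ and the high-full vertices have total $C$-degree $O(M/R)$. At most $2M/R$ edges lead from silent vertices to vertices of $U$ that are not high-full. So the bad vertices with more than $\deg_C(u)$ silent neighbors have total $C$-degree at most $2M/R$. There are at most $2M/R^2$ other bad vertices, each of $C$-degree below $|S|$. All these contributions are $o(m)$ by (4).

The low-full vertices have total $C$-degree at most $2n/\Lambda$. By (5), this is $o(m)$ whenever they are removed. ∎

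The cluster collects the shipped lists. In addition, each $u\in X$ contributes:

* its own edges;
* the edges among its silent neighbors, which it learns in $\tilde O(T)$ rounds;
* in a main step, if $u$ is low, the edges inside $N(u)$ that have a high endpoint.

The last set is known from exhaustive search. It has size at most $2T\deg_C(u)$ because $u$ is inner. So every $u$ holds $O(R\deg_C(u))$ collected edges.

In a main step, call $C$ *small* if it has fewer than $T/20$ inner high vertices. As in Lemma 8, these vertices then span at most $m/10$ edges. A pair in $X$ is **eligible** if it has a heavy member, except that in a small cluster it must have exactly one.

Let a hard candidate $\psi$ map the test $ab$ to an eligible pair in $X$. We call $\psi$ *visible* at $ab$ if every test $rs$ disjoint from $ab$ satisfies one of the following:

* (i) $a$ or $b$ is adjacent in $H$ to both $r$ and $s$;
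* (ii) $r$ or $s$ is adjacent in $H$ to both $a$ and $b$, and its image is not silent.

Visibility can be recognized from the edges of $\psi$, once each edge into $X$ records whether its other endpoint is silent.

**Lemma 12.** *Visible candidates are covered.*

*Proof.* Tests that meet $ab$ are covered by the edges at $X$. Let $rs$ be disjoint from $ab$, and suppose its image $xy$ is an edge.

In case (ii), let $x$ be the non-silent common neighbor. If $x$ is high, it ships. If $x$ is low, it also ships, since the heavy member of the eligible pair is not low-full.

In case (i), say $u=\psi(a)$ is adjacent to $x$ and $y$. If $u$ is not low-full, then either one of $x,y$ ships, or both are silent and $u$ contributes $xy$. Otherwise the step is exceptional and $u$ is low. Then $u$ contributes $xy$ unless both $x$ and $y$ are low. In that event, the tests $ab$, $rs$, and a test of the high triangle avoiding $b$ are pairwise disjoint. This contradicts $\tau<3$. ∎

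### 6.3 Listing Within Clusters

**Lemma 13.** *An active cluster finds all visible copies in $\tilde O(T)$ rounds.*

*Proof.* Fix the test $ab$ and the set of roles mapped to high vertices. There are $O(1)$ choices, and we need only those with a high triangle. Let $V_r$ consist of the high or the low endpoints of collected edges, as appropriate, restricted to $X$ for $r\in\{a,b\}$. We give shares for Lemma 6. Its condition on $|V_r|$ is automatic, because the rates below are at least $T$ and $T^2\ge n$.

**Main steps.** The cluster has $m/\beta$ workers of rate $\beta$. If $\beta=T$, use the inner high vertices. If $\beta=\mu$, use the vertices of $C$-degree at least $\mu/10$, whose total $C$-degree is at least $2m-\mu|S|/10\ge m$.

Start with the shares $f^{\theta_r}$. Their product is $n$. On each test their product is at least $f$, which allows $O(\beta Tf)=O(n\beta)$ pairs.

Put $Q=m$ if $a$ and $b$ are both high, and $Q=m+|S|T$ otherwise. Every test that meets $ab$ has $O(Q)$ pairs. Define
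$$\rho_1=n\beta/Q,\qquad \rho_2=Q/m.$$
Both are $\Omega(1)$. We claim that both are $O(f)$.

* If $a$ and $b$ are both high, then $C$ is not small, so $m\ge T^2/80$. With (3) this gives $m=\Omega(\beta T)$. Thus $\rho_1=O(f)$ and $\rho_2=1$.
* Otherwise $Q=\Omega(\beta|S|)$, so $\rho_1=O(n/|S|)=O(f)$. Also $\rho_2\le1+10T/\mu=O(\beta/\mu)=O(f)$.

So we can divide the shares of $a$ and $b$ by factors, each at least $1$, whose product is $\Theta(\rho_1)$, and keep both shares at least $1$. In the second case only one of $a,b$ is high, so the high triangle has a test $a'b'$ disjoint from $ab$. Reduce the shares of $a'$ and $b'$ in the same way by $\Theta(\rho_2)$. The product of all shares is now $\Theta(n/(\rho_1\rho_2))=\Theta(m/\beta)$.

The table checks the remaining condition, up to constant factors.

| The test meets | Pairs allowed | Why this suffices |
|---|---|---|
| neither $ab$ nor $a'b'$ | $n\beta$ | $G'$ has $O(n\beta)$ edges |
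| only $ab$ | $n\beta/\rho_1=Q$ | by the choice of $Q$ |
| only $a'b'$ | $n\beta/\rho_2=\Omega(M)$ | its pairs lie in $E_T$ |
| both | $n\beta/(\rho_1\rho_2)=m$ | its pairs lie in $E_T$ and have an inner endpoint in $C$ |

**Trimming steps.** The inner heavy vertices provide $m/d=\Omega(\mu/A)$ workers of rate $d$. Put
$$F=\frac{n\beta}{dT}=\frac gA,\qquad F'=\max\Big\{1,\frac M{dT}\Big\}\le F.$$
The shares $(F')^{\theta_r}$ suffice for every test with a high role, since such a test has $O(M)$ pairs.

The tests between low roles are disjoint from the high triangle. As $\tau=5/2$, they contain neither a triangle nor two disjoint tests. So if there are any, they form a star. Multiply the share of its center by $F/F'$, which suffices for these tests.

The product of the shares is at most $F(F')^{3/2}$. By (2), either $F'=1\le\mu/g$, or $F'\le\min\{g,\mu/g^2\}$. In both cases $(F')^{3/2}\le\mu/g$, so the product is at most $\mu/A$. ∎

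### 6.4 Marking for $\tau>2$

We only ever mark pairs $(c,u)$ with $u\in X$ and $c$ a silent neighbor of $u$. By (6), a silent vertex can send its neighbors in $X$ the list of these neighbors and their marks, and learn the edges among them, in $\tilde O(T)$ rounds. Different clusters use different edges at $c$. So the endpoints of each eligible edge learn whether it is blocked.

**Lemma 14.** *Marks can be chosen in $\tilde O(T)$ rounds so that $o(m)$ pairs in $X$ are blocked and every settled hard copy is found.*

*Proof for $\tau>2$.* Mark all the pairs described above. If a hard copy is settled at $ab$, no common $H$-neighbor of $a$ and $b$ has a silent image. By nestedness the copy is visible, and Lemma 13 finds it.

By (6), at most $\sum_{x\text{ high}}\deg(x)^2/R^2$ pairs are blocked. In a main step, (1) bounds this by $O(\mu\beta\log n/\Lambda^2)$. In a trimming step, it is at most $2Mn/R^2=2\mu g^4/\Lambda^2$. Both quantities are $o(m)$ by (2) and (3). ∎

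### 6.5 Marking for $\tau=2$

Now $T^2=n$, all steps are main steps, and we do not have (1). As in the $K_4$ algorithm of [CCGL21], we use a second family of clusters that covers all edges.

*Proof of Lemma 14 for $\tau=2$.* Apply Theorem 4 to $G'$ and then repeatedly to the leftover edges. This gives $O(\log n)$ levels of edge-disjoint clusters. Assign each vertex of degree above $\beta$ to the cluster that has the most of its edges.

Within each such cluster, group the assigned vertices into *teams* $B$, whose degrees lie in $(\Delta_B/2,\Delta_B]$ for a power of two $\Delta_B$. Members have cluster degree $\Omega(\Delta_B/\log n)$, so $B$ provides $|B|$ workers of rate $\Delta_B$. In a cluster with $k$ vertices, the values $\Delta_B$ sum to $O(k\log n)$. Therefore
$$\sum_B\Delta_B=O(n\log^2n).\tag{7}$$

A vertex $u$ *feeds* $B$ if it has at least $\deg(u)/R$ neighbors in $B$. It then splits its list among them. This takes $\tilde O(T)$ rounds for all teams at once.

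For $u\in X$ and a silent neighbor $c$, mark $(c,u)$ if $\deg(c)\le\beta$ or if $u$ does not feed the team of $c$.

**Counting blocked pairs.** By (6), silent vertices of degree at most $\beta$ block at most $2M\beta/R^2=2\mu\beta/\Lambda^2=o(m)$ pairs.

A vertex $u$ that is adjacent to $B$ but does not feed it is high, and has fewer than $\deg(u)/R$ neighbors in $B$. The high vertices of $X$ have total degree at most $4m$. So at most $4m/R$ marks $(c,u)$ have $c\in B$. By (6), each accounts for at most $\Delta_B/R$ blocked pairs. By (7), the total over all teams is $O(m\log^2n/\Lambda^2)=o(m)$.

**Finding the settled copies.** Any two tests that avoid $z$ intersect. Otherwise $\Gamma$ would contain a triangle and a disjoint edge, giving $\tau\ge5/2$.

Let a hard copy $\psi$ be settled at $ab$ but not visible there. Then $z\notin\{a,b\}$, since otherwise (i) always holds. Every test disjoint from $ab$ contains $z$, so $c=\psi(z)$ is silent, since otherwise (ii) always holds. Put $u=\psi(a)$ and $v=\psi(b)$. As $c$ does not block $uv$, it belongs to a team $B$ that both $u$ and $v$ feed. We show that $B$ finds all copies with these properties.

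The tests that avoid $z$ form a star or a triangle. So some role $w$ belongs to all of them other than $ab$. Each of them meets $ab$, so it is covered by the fed lists of $u$ and $v$.

Write $\Delta=\Delta_B>\beta$ and $k=|B|$. The *packet* of $c\in B$ consists of its own edges and, for each active cluster for which it is silent, the edges among its neighbors in that cluster's set $X$. There are $O(n/\beta)$ active clusters by (3). So by (6), a packet has size
$$O\big(\Delta+(n/\beta)(\Delta/R)^2\big)=O(\Delta^2/\beta).$$
Put $t=\lceil T\beta/\Delta\rceil$, which is $O(T\beta/\Delta)$ since $\Delta\le2n$. Divide the packets into $\lceil k/t\rceil$ batches of size $O(\Delta T)$ each.

At most $\min\{4n\beta,k\Delta R\}$ edges are fed to $B$. File each under both of its endpoints. One file has size at most $n\le\Delta R$. So the files can be packed into $O(\min\{t,k\})$ groups of size $O(\Delta R)$ each.

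There are $O(k)$ combinations of a batch and a group. Send $O(1)$ of them to each member of $B$. This takes $\tilde O(T)$ rounds, and each cluster serves its $O(\log n)$ teams in turn. The member that gets the packet of $c$ and the file of $\psi(w)$ knows the outcome of every test of $\psi$. ∎

*Proof of Lemma 9.* Exhaustive search and Lemma 14 find all settled copies in $\tilde O(T)$ rounds. An edge of $E_d$ survives only in one of the following cases.

* It is not a cluster edge with two inner endpoints. There are at most $0.03M'$ such edges.
* It is such an edge of an inactive cluster. There are at most $0.2M'$ of these.
* It joins two inner high vertices of a small cluster. There are at most $0.1M'$ of these.
* It has an inner endpoint outside $X$, or is blocked. There are $o(M')$ of these, by Lemmas 11 and 14.

The total is at most $M'/2$. ∎

## 7 Lower Bounds

We first justify the Congested Clique bound quoted in the introduction. For each role $r$, split the vertex set into $\lceil f^{\theta_r}\rceil$ nearly equal intervals, as in [DLP12, BKS17]. Assign $O(1)$ of the $O(n)$ boxes to each vertex. Every vertex sends and receives $O(nT)$ edges, which takes $O(T)$ rounds by Lenzen's routing [L13].

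The first argument below follows [IL17, PRS18, FGKO18]. The second extends the 4-cycle constructions of [EFF+19, LM21].

*Proof of Theorem 2.* In both arguments, we fix the coins of a $t$-round algorithm, $t\ge1$, so that it succeeds with probability at least $2/3$ on the given input distribution.

**All patterns.** Let $G$ be a uniformly random graph. The output of a vertex is determined by a view of $O(tn\log n)$ bits. For a view, let $P$ be the set of vertex pairs to which its output maps tests. That output is correct with probability at most $2^{-|P|}$. By a union bound over vertices and views, with probability $1-o(1)$ every correct output has $|P|=O(tn\log n)$.

With probability $1-o(1)$ there are $\Omega(n^p)$ copies. On success, some vertex then outputs $\Omega(n^{p-1})$ of them. Each is a homomorphism from $\Gamma$ to the graph with edge set $P$.

Finner's inequality [F92] states that $\mathbb E\prod_e h_e^{w_e}\le\prod_e(\mathbb E h_e)^{w_e}$ when each $h_e\ge0$ depends on a set $e$ of independent coordinates and the weights $w_e\ge0$ sum to at most $1$ at each coordinate. Take for $w$ a maximum fractional matching of $\Gamma$, which has value $\tau$, and for $h_e$ the indicator that $e$ is mapped into $P$. This bounds the number of homomorphisms by $n^p(2|P|/n^2)^\tau$. Hence $|P|=\Omega(n^{2-1/\tau})$, and $t=\Omega(n^{1-1/\tau}/\log n)$.

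**Patterns that are not nested.** Take disjoint tests $ab,rs$ with $as,br\notin E(H)$. Replace each of these four roles by $N=\Theta(n)$ clones. Keep one vertex for every other role, and join these vertices to each other and to the clones as in $H$. Add the matching $a_ir_i$ if $ar\in E(H)$, and the matching $b_js_j$ if $bs\in E(H)$. Make every pair $a_ib_j$ and every pair $r_is_j$ an edge independently with probability $1/2$. Pad the graph to $n$ vertices, with one new vertex adjacent to all others.

Bob simulates the clones of $r$ and $s$, and Alice simulates the rest. The cut has $O(n)$ edges, so they exchange $O(tn\log n)$ bits.

For each $(i,j)$, the vertices $a_i,b_j,r_i,s_j$ complete a copy with probability $1/4$, independently. So with constant probability, one player outputs at least $N^2/10$ of these copies. This correctly specifies $N^2/10$ random bits of the other player.

For a fixed input of the first player, the output depends only on the transcript. By a union bound over transcripts, the event has probability at most $2^{O(tn\log n)-N^2/10}$. Hence $t=\Omega(n/\log n)$. ∎

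## References

* [AU10] F. Afrati, J. Ullman. Optimizing joins in a map-reduce environment. EDBT 2010.
* [BKS17] P. Beame, P. Koutris, D. Suciu. Communication steps for parallel query processing. J. ACM, 2017.
* [C22] K. Censor-Hillel. Distributed subgraph finding: progress and challenges. arXiv:2203.06597.
* [CCGL21] K. Censor-Hillel, Y.-J. Chang, F. Le Gall, D. Leitersdorf. Tight distributed listing of cliques. SODA 2021.
* [CFG+20] K. Censor-Hillel, O. Fischer, T. Gonen, F. Le Gall, D. Leitersdorf, R. Oshman. Fast distributed algorithms for girth, cycles and small subgraphs. DISC 2020.
* [CH77] V. Chvátal, P. Hammer. Aggregation of inequalities in integer programming. Ann. Discrete Math., 1977.
* [CHS24] Y.-J. Chang, S.-E. Huang, H.-H. Su. Deterministic expander routing: faster and more versatile. PODC 2024; arXiv:2405.03908.
* [CLV22] K. Censor-Hillel, D. Leitersdorf, D. Vulakh. Deterministic near-optimal distributed listing of cliques. PODC 2022.
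* [CPSZ21] Y.-J. Chang, S. Pettie, T. Saranurak, H. Zhang. Near-optimal distributed triangle enumeration via expander decompositions. J. ACM, 2021.
* [CS20] Y.-J. Chang, T. Saranurak. Deterministic distributed expander decomposition and routing with applications in distributed derandomization. FOCS 2020.
* [DLP12] D. Dolev, C. Lenzen, S. Peled. "Tri, tri again": finding triangles and small subgraphs in a distributed setting. DISC 2012.
* [EFF+19] T. Eden, N. Fiat, O. Fischer, F. Kuhn, R. Oshman. Sublinear-time distributed algorithms for detecting small cliques and even cycles. DISC 2019.
* [F92] H. Finner. A generalization of Hölder's inequality and some probability inequalities. Ann. Probab., 1992.
* [FGKO18] O. Fischer, T. Gonen, F. Kuhn, R. Oshman. Possibilities and impossibilities for distributed subgraph detection. SPAA 2018.
* [IL17] T. Izumi, F. Le Gall. Triangle finding and listing in CONGEST networks. PODC 2017.
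* [KN21] J. Korhonen, A. Nikabadi. Beyond distributed subgraph detection: induced subgraphs, multicolored problems and graph parameters. arXiv:2109.06561.
* [L13] C. Lenzen. Optimal deterministic routing and sorting on the congested clique. PODC 2013.
* [LM21] F. Le Gall, M. Miyamoto. Lower bounds for induced cycle detection in distributed computing. ISAAC 2021; arXiv:2110.00741.
* [PRS18] G. Pandurangan, P. Robinson, M. Scquizzato. On the distributed complexity of large-scale graph computations. SPAA 2018.
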